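# Scalar Observations and Existence Without Convexity for Variational Data Assimilation in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational data assimilation in continuous time is an optimal control problem whose performance index contains an integral against noisy observations. Minimisers are known to exist if the control set and the control costs are convex. For smooth and coercive problems, we ask which observation functions allow the white noise in the data to replace convexity. Suppose first that the control enters additively and that its costs do not depend on the state. Then minimisers exist almost surely, provided there is no controlled direction in which the first and second derivatives of the observation function both vanish. For time independent observation functions, this condition is also necessary for existence in all such problems. In particular, one noisy record of the total energy suffices in any dimension. For general semialgebraic control affine problems with $n$ state variables, we obtain existence for almost every scalar polynomial observation function $h(t,x)$ of degree $2n+1$. The proofs rest on a second order optimality condition which the noise forces to be an equality.

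## 1. Introduction and main results

Weakly constrained variational data assimilation fits a model trajectory to observations at the price of a model error, which is treated as a control. Bröcker [4] studied this problem in continuous time with white observation noise and proved that minimisers exist pathwise. His theorem requires a convex control set and costs that are convex in the control. This excludes, for example, a finite set of forcing regimes, or a fixed charge for switching the model error on. Without convexity, minimising sequences may oscillate ever faster and the infimum need not be attained.

In [4] the noise is a difficulty to be overcome. We ask whether it can do the work of convexity when, as is usual in applications, far fewer quantities are observed than there are state variables.

Let $I=[0,T]$. The *state equation* in $\mathbb R^n$ is
$$\dot x=F(t,x,u):=f(t,x)+g(t,x)u,\qquad x(0)=\xi, \tag{1}$$
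and the control takes values in a set $U\subset\mathbb R^k$. The observations, in integrated form, are a continuous path $\eta:I\to\mathbb R^d$ with $\eta(0)=0$. The case of interest is $\eta=\zeta+W$, where $\zeta$ is absolutely continuous and $W$ is a Wiener process. The following problem is that of [4].

**Problem VAR.** *Minimise*
$$A(u)=\int_I\phi(t,x(t),u(t))\,dt+\int_I\psi(t,x(t))\cdot d\eta(t)$$
*over measurable $u:I\to U$, subject to (1).*

Least squares fitting with an observation function $h$ and a model error penalty $L$ corresponds to $\psi=-h$ and $\phi=\frac12|h|^2+L(u)$. We write $\mathrm D_2$ for the derivative with respect to $x$, and $\|\cdot\|_r$ for the norm of $L^r(I)$.

**Hypothesis 1.** There is an $r>1$ such that the following holds.

(a) $f$ and $g$ are $C^2$, and $\psi$ is $C^3$.

(b) $U$ is nonempty and closed, and $\phi:I\times\mathbb R^n\times U\to\mathbb R$ is lower semicontinuous. For each $w\in U$, the function $\phi(\cdot,\cdot,w)$ is $C^2$, and its first and second derivatives are bounded by $C_R(1+|w|^r)$ for $|x|\le R$. Further, $\phi\ge C_\phi|w|^r+\phi_0(t,x)$ with $C_\phi>0$ and $\phi_0$ continuous.

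(c) Let $\mathcal U$ be the set of $u\in L^r$ with values in the closed convex hull of $U$. For $u\in\mathcal U$, Equation (1) has a solution on $I$, and $\|x\|_\infty$ is bounded on bounded subsets of $\mathcal U$. The sublevel sets in $\mathcal U$ of
$$u\mapsto C_\phi\|u\|_r^r+\int_I\phi_0(t,x)\,dt+\int_I\psi(t,x)\cdot d\eta$$
are bounded in $L^r$.

We thus assume more smoothness in $(t,x)$ than [4], but no convexity. For compact $U$, item (c) only asks that the trajectories stay uniformly bounded. Section 6 verifies it for geophysical models with unbounded $U$.

We call Problem VAR *well posed* if it has a minimiser and every minimising sequence has a subsequence converging in $L^r$ to a minimiser. Uniqueness is not part of this definition.

Only one property of the noise will be used. Put
$$\eta^{s,\tau}(\sigma)=\tau^{-1/2}\big(\eta(s+\tau\sigma)-\eta(s)\big),\qquad\sigma\in[0,1].$$

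**Definition 1.** A time $s<T$ is *noisy* if for every $e\in\mathbb R^d$ there are $\tau_j\downarrow0$ such that $\eta^{s,\tau_j}(\sigma)\to\sigma e$ uniformly on $[0,1]$. The path $\eta$ is *noisy* if almost every time is noisy.

**Lemma 1.** *Almost surely, $\zeta+\epsilon W$ is noisy for all absolutely continuous $\zeta$ and all $\epsilon\ne0$.*

The exceptional set therefore does not depend on the model, the costs, the signal or the noise level.

We call the problem *additive* if $g$ is a constant injective matrix and $\phi=c(t,x)+L(u)$. In this case, a nonzero vector $v$ in the range of $g$ is a *flat direction* of $\psi$ at $(t,x)$ if
$$\mathrm D_2\psi(t,x)v=0\qquad\text{and}\qquad \mathrm D_2^2\psi(t,x)(v,v)=0 .$$

**Theorem 1 (Additive problems).** *Fix a constant injective $g$ and a $C^3$ function $\psi$.*

*(a) Suppose that $\psi$ has no flat direction at any point and that $\eta$ is noisy. Then every additive problem with this $g$ and $\psi$ which satisfies Hypothesis 1 is well posed.*

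*(b) Suppose that $\psi$ does not depend on $t$ and has a flat direction $v=gw$ at $x_0$. Take $f=0$, $U=\{w,-w\}$, $\xi=x_0$ and $\phi=\gamma|x-x_0|^2$ with $\gamma>0$. Then there is no minimiser if $\|\eta\|_\infty<\gamma/C$, where $C$ does not depend on $\gamma$ or $\eta$.*

A scalar function with positive definite Hessian, such as the energy $\frac12|x|^2$, has no flat direction. A single such observation therefore gives existence in every dimension, whatever the shape of $U$ and $L$.

The noise is essential, and generic continuous data will not do. Take $\dot x=u\in\{\pm1\}$, $\xi=0$, and least squares costs with $h=\frac12x^2$ and $L=0$. If $d\eta=y\,dt$ with $y<0$, then $A=\int(\frac12h^2-hy)\,dt$ is always positive and has infimum zero. Existence thus fails for an open set of continuous $y$. By Theorem 1, white noise of any intensity restores it.

If $g$ may depend on the state, no time independent $\psi$ with $d<n$ works for all models (see the end of Section 4). For a given semialgebraic model, however, almost every scalar polynomial does.

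**Theorem 2 (Generic scalar observations).** *Let $d=1$ and $N\ge2n+1$. Let $f$, $g$, $U$ and $\phi_*(t,x,u)$ be semialgebraic. There is a countable union of algebraic hypersurfaces in the space of polynomials $h(t,x)$ of degree at most $N$ such that the following holds for every $h$ outside it.*

*Put $\psi=-h$ and $\phi=\phi_*+\beta h^2$ with $\beta\in\mathbb R$. For every $\xi$ and every noisy $\eta$ for which Hypothesis 1 holds, Problem VAR has a minimiser. If $g(t,x)$ is everywhere injective, the problem is well posed.*

Since neither convexity of $U$ nor injectivity of $g$ is required for existence, dynamics that are polynomial in the control are covered as well: the monomials in $u$ serve as new controls. The time dependence of $h$ cannot be dropped in general (see again Section 4), but it can in the following case.

**Theorem 3 (Finitely many regimes).** *Consider additive problems with $d=1$, a finite set $U$ and a polynomial $f=f(x)$. Suppose that $f(x)+gw=0$ has finitely many solutions $x$ for each $w\in\mathbb R^k$, and let $N\ge n+1$. For all polynomials $h(x)$ of degree at most $N$ outside a countable union of algebraic hypersurfaces, Problem VAR with $\psi=-h$ is well posed whenever $\eta$ is noisy and Hypothesis 1 holds.*

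The following heuristic explains why two derivatives appear in Theorem 1. A rapidly oscillating control can be rearranged so that the trajectory makes a detour of length and duration $\tau$. After first order terms have cancelled, this changes the deterministic costs by $O(\tau^3)$. The first three derivatives of $\psi$ contribute terms of either sign and of sizes $\tau^{3/2}$, $\tau^{5/2}$ and $\tau^{7/2}$. Only the first two dominate $\tau^3$.

Classical existence theorems without convexity use linearity or concavity in the state [12, 5]. Generic existence theorems, surveyed in [15], perturb the integrand, including its dependence on the control. For rough control problems, [11] obtains existence among relaxed controls, and [6] uses convexity. The closest idea we know of is Bressan's programme for differential inclusions [2], developed with Brownian motion in [8, 3]. There an irregular covector is prescribed, and it selects extreme velocities at almost all times. Lemma 4(a) below is a version of that mechanism, and on its own it would settle the case in which the whole state is observed. A scalar observation, however, makes the costate irregular in only one direction at a time, and the work lies in the remaining directions.

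Three further ideas are borrowed. Lemma 4(b,c) is an elementary relative of the Doob–Meyer theorem for rough paths [9]. The variations in Lemma 5 are of the kind used for the generalised Legendre–Clebsch condition [10]. Accumulating conditions by repeated differentiation is standard for singular trajectories of generic systems [7], although here the system is fixed and only a scalar observation function is generic, as in Takens' theorem [13].

Section 2 introduces the relaxed problem, and Section 3 derives first order conditions. Section 4 contains the second order condition and the proof of Theorem 1. Theorems 2 and 3 are proved in Section 5, and Section 6 treats geophysical models.

## 2. The relaxed problem

All our integrands against $\eta$ are absolutely continuous, so that $\int_s^ta\cdot d\eta=[a\cdot\eta]_s^t-\int_s^t\dot a\cdot\eta$. This gives
$$\Big|\int_s^t(a-a(s))\cdot d\eta\Big|\le2\|\eta\|_\infty\int_s^t|\dot a| .\tag{2}$$
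Approximating $\eta$ uniformly by smooth paths, we also obtain
$$a_j\to a,\ \ \eta_j\to\eta\ \text{ uniformly},\quad\sup_j\|\dot a_j\|_1<\infty\quad\Longrightarrow\quad\int a_j\cdot d\eta_j\to\int a\cdot d\eta .\tag{3}$$

*Proof of Lemma 1.* Fix $s$, a rational vector $e$ and a rational $\delta>0$. By scaling, the events $\{\sup_\sigma|W^{s,1/j}(\sigma)-\sigma e|<\delta\}$ all have the same positive probability. Hence infinitely many of them occur with positive probability, and by Blumenthal's law with probability one. By Fubini's theorem, $W$ is almost surely noisy, and then so is $\epsilon W$. Finally, $\zeta^{s,\tau}\to0$ uniformly wherever $\zeta$ is differentiable. ∎

A *relaxed control* is a measurable family $\mu=(\mu_t)$ of probability measures on $U$ with $\int_I\int|w|^r\,d\mu_t\,dt<\infty$. Writing $\mu_t$ in place of the argument $w$ of a function means integration against $\mu_t$. The mean $\bar u(t)=\int w\,d\mu_t$ belongs to $\mathcal U$ and determines the trajectory $x$. The costs are
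$$A(\mu)=\int_I\phi(t,x,\mu_t)\,dt+\int_I\psi(t,x)\cdot d\eta .$$
Ordinary controls of finite costs correspond to families of Dirac measures.

**Lemma 2.** *Under Hypothesis 1, a relaxed minimiser exists. If every relaxed minimiser is an ordinary control, then Problem VAR is well posed.*

*Proof.* This is the standard Young measure argument. Constant controls have finite costs. Let $\mu^j$ be a minimising sequence. By Jensen's inequality and Hypothesis 1(c), the means $\bar u_j$ are bounded in $L^r$. Hence the $x_j$ are bounded in $W^{1,r}$ and the integrals against $\eta$ are bounded. The lower bound on $\phi$ now shows that $\iint|w|^r\,d\mu^j_t\,dt$ is bounded.

Along a subsequence, $d\mu^j_t\,dt$ converges narrowly on $I\times U$ to $d\mu_t\,dt$ for a relaxed control $\mu$, the means converge weakly to $\bar u$, and $x_j$ converges uniformly to some $x$. As (1) is affine in $u$, the limit $x$ is the trajectory of $\mu$. The integrals against $\eta$ converge by (3). Further,
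$$\phi(t,x_j(t),w)\ge\phi(t,x(t),w)-C\|x_j-x\|_\infty(1+|w|^r),$$
and $(t,w)\mapsto\phi(t,x(t),w)$ is lower semicontinuous and bounded below. Hence $A(\mu)\le\liminf A(\mu^j)$.

Suppose that all relaxed minimisers are ordinary. Then the two infima agree, so the above applies to any minimising sequence $u_j$ of Problem VAR, and the limit is an ordinary minimiser $u$. Narrow convergence to Dirac measures implies convergence in measure, so we may assume $u_j\to u$ almost everywhere. We have $\int\phi(t,x_j,u_j)\,dt\to\int\phi(t,x,u)\,dt$. Fatou's lemma applied to $\phi-C_\phi|w|^r-\phi_0$ gives $\limsup\|u_j\|_r\le\|u\|_r$. Hence $u_j\to u$ in $L^r$. ∎

## 3. A maximum principle and first order conditions

In Lemmas 3 to 5, Hypothesis 1 is in force and $\mu$ is a relaxed minimiser with trajectory $x$. Put
$$H(t,x,\lambda,w)=\phi(t,x,w)+\lambda\cdot F(t,x,w),\qquad\Psi(t)=\mathrm D_2\psi(t,x(t)).$$
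As in [4], the *costate* is the unique continuous solution of the linear equation
$$\lambda(t)=\int_t^T\nabla_xH(s,x(s),\lambda(s),\mu_s)\,ds+\int_t^T\Psi(s)^{\mathrm t}\,d\eta(s).\tag{4}$$
We write $Z(t)=(t,x(t),\lambda(t))$ and $H_t(w)=H(Z(t),w)$. Let $M_t$ be the set of minimisers of $H_t$ over $U$. By Hypothesis 1(b), the sets $M_t$ are nonempty, compact and uniformly bounded.

Let $\mu'$ be another relaxed control of finite costs, with trajectory $x+y$. Since $y(0)=0$ and $\lambda(T)=0$, integration by parts gives
$$\int_I\lambda\cdot\dot y\,dt=\int_I\nabla_xH(Z,\mu_t)\cdot y\,dt+\int_I\Psi y\cdot d\eta .$$
Consequently,
$$A(\mu')-A(\mu)=\int_I\big\{H(t,x+y,\lambda,\mu'_t)-H(Z,\mu_t)-\nabla_xH(Z,\mu_t)\cdot y\big\}\,dt+\int_IR[y]\cdot d\eta,\tag{5}$$
where $R[y]=\int_0^1(1-\rho)\,\mathrm D_2^2\psi(t,x+\rho y)(y,y)\,d\rho$.

**Lemma 3.** *We have $\mu_t(M_t)=1$ for almost all $t$. The trajectory $x$ is Lipschitz, and*
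$$\lambda(t)-\lambda(s)=-\Psi(s)^{\mathrm t}(\eta(t)-\eta(s))+O(|t-s|)\tag{6}$$
*uniformly in $s,t$.*

*Proof.* Fix $w\in U$ and an interval $J$. Let $\mu'_t=(1-\epsilon)\mu_t+\epsilon\delta_w$ on $J$ and $\mu'_t=\mu_t$ elsewhere. By Grönwall's lemma, $y=O(\epsilon)$ in $W^{1,1}$, so $R[y]=O(\epsilon^2)$ in $W^{1,1}$. Equation (5) gives
$$0\le\epsilon\int_J\{H_t(w)-H_t(\mu_t)\}\,dt+O(\epsilon^2).$$
For each $w$, the function $t\mapsto H_t(w)$ is continuous. Hence $H_t(\mu_t)\le\min H_t$ at every Lebesgue point of $t\mapsto H_t(\mu_t)$, which is the first claim. It follows that $\dot x$ and $\nabla_xH(Z,\mu_t)$ are bounded. Now (6) follows from (2) and (4). ∎

**Lemma 4.** *Let $\eta$ be noisy.*

*(a) For almost all $s$, we have $\Psi(s)g(s,x(s))(w-w')=0$ for all $w,w'\in M_s$.*

*(b) If $P(t,x,\lambda)$ is $C^1$, then $\Psi\,\nabla_\lambda P(Z)=0$ almost everywhere on $E=\{t:P(Z(t))=0\}$.*

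*(c) If $d=1$ and $P,\psi$ are polynomials, then also $\mathrm DP(Z)\big(1,\dot x,-\nabla_xH(Z,\mu_t)\big)=0$ almost everywhere on $E$.*

*Proof.* (a) Let $s$ be noisy and a Lebesgue point of $\bar u$, and put $G=\Psi(s)g(s,x(s))$. For $w\in M_s$ and $w'\in M_t$, minimality gives
$$H_t(w')-H_s(w')\le H_t(w)-H_s(w).$$
By Lemma 3, uniformly for $w$ in bounded subsets of $U$,
$$H_t(w)-H_s(w)=-(\eta(t)-\eta(s))\cdot\Psi(s)F(s,x(s),w)+O(|t-s|).$$
Combining these and integrating $w'$ against $\mu_t$, we get
$$(\eta(t)-\eta(s))\cdot G(\bar u(t)-w)\ge-C|t-s|$$
for almost all $t$. Take $e$ and $\tau_j$ as in Definition 1. Put $t=s+\tau_j\sigma$, divide by $\tau_j^{1/2}$, and integrate over $\sigma\in[0,1]$. In the limit, $e\cdot G(\bar u(s)-w)\ge0$. As $e$ is arbitrary, $Gw=G\bar u(s)$ for all $w\in M_s$.

(b) Let $s\in E$ be a noisy density point of $E$. By (6),
$$\tau_j^{-1/2}P(Z(s+\tau_j\sigma))\to-\sigma\,e\cdot\Psi(s)\nabla_\lambda P(Z(s))$$
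uniformly in $\sigma$. For large $j$, the left hand side vanishes at some $\sigma\in[\frac12,1]$. Hence the limit is zero for every $e$.

(c) The operator $XP=\mathrm D_2\psi\,\nabla_\lambda P$ preserves polynomials. By (b) and induction, $X^iP(Z)=0$ for all $i$, almost everywhere on $E$. Taylor's formula then shows that, for almost all $t\in E$,
$$P\big(t,x(t),\lambda(t)+\rho\Psi(t)^{\mathrm t}\big)=0\qquad\text{for all }\rho\in\mathbb R .$$
Hence, for any $s$, the polynomial $P$ vanishes almost everywhere on $E$ along the curve
$$Z^s(t)=\big(t,\ x(t),\ \lambda(t)+\Psi(t)^{\mathrm t}(\eta(t)-\eta(s))\big).$$
By (4), $\lambda+\Psi^{\mathrm t}\eta$ is absolutely continuous with derivative $-\nabla_xH+\dot\Psi^{\mathrm t}\eta$. So for almost all $s$, the curve $Z^s$ is differentiable at $t=s$, with derivative $(1,\dot x(s),-\nabla_xH(Z(s),\mu_s))$. Differentiating $P\circ Z^s$ at a density point $s\in E$ proves the claim. ∎

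## 4. A second order condition

A *splitting* is a pair of relaxed controls $\mu^\pm$ such that, for almost all $t$,
$$\mu^\pm_t(M_t)=1\qquad\text{and}\qquad F(t,x(t),\mu_t^\pm)=\dot x(t)\pm v(t)$$
for some $v(t)$. We put
$$q(t)=\tfrac12\big\{\nabla_xH(Z(t),\mu^+_t)-\nabla_xH(Z(t),\mu_t^-)\big\}.$$
Both $v$ and $q$ are bounded and measurable.

**Lemma 5.** *Let $\eta$ be noisy and let $\mu^\pm$ be a splitting.*

*(a) If $q=0$, then $\mathrm D_2^2\psi(t,x(t))(v(t),v(t))=0$ almost everywhere.*

*(b) Let $d=1$. Suppose that $v=\hat v(Z)$ and $q=\hat q(Z)$ on a measurable set $E\subset I$, where $\hat v,\hat q$ are $C^1$ on an open set containing $Z(E)$. Then almost everywhere on $E$,*
$$\mathrm D_2^2\psi(v,v)+v\cdot(\mathrm D_\lambda\hat q)\Psi^{\mathrm t}-q\cdot(\mathrm D_\lambda\hat v)\Psi^{\mathrm t}=0 .\tag{7}$$

*Proof. Step 1: the second variation.* Let $J=[s,s+\tau]$, and let $\theta$ be a bounded measurable function vanishing outside $J$. The constants below may depend on a bound for $\|\theta\|_\infty$, but not on $\tau$. For small $|\epsilon|$, put
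$$\mu_t^\epsilon=\tfrac12(1+\epsilon\theta)\mu_t^++\tfrac12(1-\epsilon\theta)\mu_t^-\ \text{ on }J,\qquad\mu^\epsilon_t=\mu_t\ \text{ elsewhere},$$
with trajectory $x+y^\epsilon$. Note that $y^0=0$, although $\mu^0$ may differ from $\mu$. By Grönwall's lemma, $y^\epsilon/\epsilon\to z$ in $W^{1,\infty}(I)$, where
$$\dot z=\mathrm D_2F(t,x,\mu^0_t)z+\theta v,\qquad z(0)=0.$$
On $J$ we have $|z|\le C\tau$ and $|y^\epsilon-\epsilon z|\le C\epsilon^2\tau^2$. Assume that $z(s+\tau)=0$, so that $z$ vanishes outside $J$.

Since $\mu_t^\epsilon$ is carried by $M_t$, we have $H(Z,\mu_t^\epsilon)=H(Z,\mu_t)$. Equation (5) and Taylor's formula give
$$0\le\int_J(b+\epsilon\theta q)\cdot y^\epsilon\,dt+C\int_I|y^\epsilon|^2dt+\int_IR[y^\epsilon]\cdot d\eta,$$
where $b=\nabla_xH(Z,\mu^0_t)-\nabla_xH(Z,\mu_t)$ is bounded. Add the inequalities for $\epsilon$ and $-\epsilon$. The terms containing $b$ contribute at most $C\epsilon^2\tau^3$. Dividing by $2\epsilon^2$ and letting $\epsilon\to0$, we obtain with (3) that
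$$\int_J\theta\,q\cdot z\,dt+\frac12\int_J\mathrm D_2^2\psi(t,x)(z,z)\cdot d\eta\ge-C\tau^3 .\tag{8}$$

*Step 2: rescaling.* In case (a), put $E=I$. Let $s\in E$ be noisy, a density point of $E$, and a Lebesgue point of $v$. Fix $e\in\mathbb R^d$ and let $\tau$ run through a sequence along which $\omega_\tau:=\eta^{s,\tau}$ converges to $\sigma\mapsto\sigma e$.

Fix a subspace of $C_c^\infty(0,1)$ of dimension $n+2$. For $\chi$ in this subspace, put
$$\theta(s+\tau\sigma)=\mathbf 1_E(s+\tau\sigma)\chi'(\sigma),\qquad\Theta_\tau(\sigma)=\int_0^\sigma\theta(s+\tau\rho)\,d\rho .$$
The requirements $z(s+\tau)=0$ and $\Theta_\tau(1)=0$ are $n+1$ linear conditions on $\chi$. For each $\tau$, choose a solution with $\int_0^1\chi^2=1$. Along a subsequence, these solutions converge to some $\Theta\in C_c^\infty(0,1)$ with $\int_0^1\Theta^2=1$. As $s$ is a density point, $\Theta_\tau\to\Theta$ in $W^{1,1}$.

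The function $z_\tau(\sigma)=z(s+\tau\sigma)/\tau$ satisfies
$$z_\tau'(\sigma)=\Theta_\tau'(\sigma)\,v(s+\tau\sigma)+O(\tau),\tag{9}$$
so $z_\tau\to\Theta v_0$ in $W^{1,1}$, where $v_0=v(s)$. By (3),
$$\tau^{-5/2}\int_J\mathrm D_2^2\psi(z,z)\cdot d\eta\to e\cdot\mathrm D_2^2\psi(s,x(s))(v_0,v_0).\tag{10}$$
In case (a), inequality (8) shows that this limit is nonnegative for every $e$. This proves (a).

*Step 3: the term containing $q$.* In case (b), put $q_0=q(s)$, and let $v_1=(\mathrm D_\lambda\hat v)\Psi^{\mathrm t}$ and $q_1=(\mathrm D_\lambda\hat q)\Psi^{\mathrm t}$, both evaluated at time $s$. By Lemma 3, uniformly for $s+\tau\sigma\in E$,
$$v=v_0-\tau^{1/2}\omega_\tau v_1+o(\tau^{1/2}),\qquad q=q_0-\tau^{1/2}\omega_\tau q_1+o(\tau^{1/2}).$$
Since $\theta$ vanishes outside $E$, these expansions and (9) give
$$
\begin{aligned}
\tau^{-2}\int_J\theta\,q\cdot z\,dt={}&q_0\cdot v_0\int_0^1\Theta_\tau'\Theta_\tau-\tau^{1/2}q_1\cdot v_0\int_0^1\Theta_\tau'\Theta_\tau\omega_\tau\\
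&-\tau^{1/2}q_0\cdot v_1\int_0^1\Theta_\tau'(\sigma)\Big(\int_0^\sigma\Theta_\tau'\omega_\tau\Big)d\sigma+o(\tau^{1/2}).
\end{aligned}
$$
Because $\Theta_\tau(0)=\Theta_\tau(1)=0$, the first integral is exactly zero, and the third is the negative of the second. The second converges to $e\int_0^1\sigma\,\Theta'\Theta\,d\sigma=-e/2$. Hence
$$\tau^{-5/2}\int_J\theta\,q\cdot z\,dt\to\frac e2\,(q_1\cdot v_0-q_0\cdot v_1).$$
By (8) and (10), $e$ times the left hand side of (7) is nonnegative. Taking $e=\pm1$ proves (b). ∎

*Proof of Theorem 1.* (a) Let $\mu$ be any relaxed minimiser, and let $\Sigma_t$ be the covariance matrix of $\mu_t$. The sets $M_t$ are uniformly bounded, so for all small $a\in\mathbb Q^k$ the measures
$$\mu_t^\pm(dw)=\big(1\pm a\cdot(w-\bar u(t))\big)\mu_t(dw)$$
form a splitting, with $v=g\Sigma_ta$. In an additive problem, $\nabla_xH$ does not depend on $w$, so $q=0$. Lemma 4(a), Lemma 5(a) and continuity in $a$ show that, for almost all $t$,
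$$\mathrm D_2\psi(t,x(t))v=0,\qquad\mathrm D_2^2\psi(t,x(t))(v,v)=0\qquad\text{for all }v\in\operatorname{ran}(g\Sigma_t).\tag{11}$$
As there are no flat directions and $g$ is injective, $\Sigma_t=0$. Thus $\mu$ is ordinary, and Lemma 2 applies.

(b) The trajectories are $x=x_0+\rho(t)v$ with $\rho(0)=0$ and $|\dot\rho|=1$. The function $\chi(\rho)=\psi(x_0+\rho v)$ satisfies $|\chi'(\rho)|\le C_0\rho^2$ for $|\rho|\le T$, with some $C_0>0$. By (2),
$$\Big|A(u)-\psi(x_0)\cdot\eta(T)-\gamma|v|^2\int_I\rho^2\,dt\Big|\le2C_0\|\eta\|_\infty\int_I\rho^2\,dt .$$
If $2C_0\|\eta\|_\infty<\gamma|v|^2$, then $A(u)>\psi(x_0)\cdot\eta(T)$ for every control. Sawtooth functions $\rho$ of small amplitude approach this bound, so the infimum is not attained. ∎

We can now justify the two limitations mentioned in the introduction.

*No observation function with $d<n$ works for all $g$.* Let $\psi=\psi(x)$ and $d<n$. On the open set where $\mathrm D\psi$ has maximal rank, its kernel is a $C^2$ bundle of positive rank. Hence there is a compactly supported $C^2$ vector field $g$ with $\mathrm D\psi\,g=0$ everywhere and $g(\xi)\ne0$ for some $\xi$. Take $f=0$, $U=\{\pm1\}$ and $\phi=|x-\xi|^2$. The integral against $\eta$ does not depend on the control, and the remaining costs are positive with infimum zero. So there is no minimiser for any $\eta$.

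*Theorem 2 fails for time independent $h$.* Take $n=3$, $\dot x=(u,0,0)$, $U=\{\pm1\}$ and $\phi=x_1^2$. For every polynomial $h(x)$ close to $x_1x_2+x_1^2x_3$, the implicit function theorem gives a point $\xi=(0,\xi_2,\xi_3)$ at which $\partial_1h=\partial_1^2h=0$. Along trajectories from $\xi$ we have $\phi=|x-\xi|^2$. By Theorem 1(b), there is no minimiser if $\|\eta\|_\infty$ is small, and for $\eta=W$ this has positive probability.

## 5. Generic observation functions

We use the following standard facts [1, Ch. 2, 5], [14, Ch. 6, 7]. Here $B$ is a real closed subfield of $\mathbb R$, "over $B$" means defined with coefficients in $B$, and $\operatorname{trd}$ denotes the transcendence degree.

- **(S1)** A set defined by a first order formula with parameters in $B$ is semialgebraic over $B$. If it is nonempty, it has a point with coordinates in $B$. If it is finite, all its points have coordinates in $B$.
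- **(S2)** Every point $p$ of an $m$-dimensional semialgebraic set over $B$ satisfies $\operatorname{trd}(B(p)/B)\le m$.
- **(S3)** A semialgebraic family of nonempty sets over $B$ has a semialgebraic selection over $B$.
- **(S4)** The domain of a semialgebraic map over $B$ splits into finitely many semialgebraic pieces, on each of which the map is the restriction of a $C^1$ semialgebraic map over $B$ with open domain.

The idea is that an oscillating minimiser imposes an algebraic relation on the derivatives of $h$ of every order. A generic $h$ cannot satisfy that many relations at one point. The next lemma does the counting.

Let $K_0\subset B\subset B'\subset\mathbb R$ be fields of finite transcendence degree over $K_0$. Let $h$ be a polynomial of degree at most $N$, where $N\ge2$, whose coefficients are algebraically independent over $K_0$. Let $K$ be the field they generate over $K_0$. Fix a point $y$ with coordinates in $B$, and let $a_j\in\mathbb R^{n_j}$ list the partial derivatives $\partial^\alpha h(y)$ with $|\alpha|=j$. Put $B_{-1}=B$, $B'_{-1}=B'$, and for $0\le j\le N$
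$$B_j=B(a_0,\dots,a_j),\qquad\kappa_j=n_j-\operatorname{trd}(B_j/B_{j-1}),$$
$$B'_j=B'(a_0,\dots,a_j),\qquad\kappa'_j=n_j-\operatorname{trd}(B'_j/B'_{j-1}).$$
Thus $\kappa_j$ counts the relations among the derivatives of order $j$, and $0\le\kappa_j\le\kappa_j'$.

**Lemma 6 (Counting Lemma).** *(a) We have $\sum_{j=0}^N\kappa_j=\operatorname{trd}(B/K_0)-\operatorname{trd}(B_N/K)$.*

*(b) Let $e\neq0$ be a vector with coordinates in $B'$. Let $\delta:B_N\to\mathbb R$ be a derivation such that $\delta(B)\subset B'$ and $\delta(\partial^\alpha h(y))=\sum_ie_i\,\partial_i\partial^\alpha h(y)$ for all $\alpha$. Then $\kappa_2'\ge\kappa_1$, and*
$$\kappa_j\ge\kappa_2'-\operatorname{trd}(B'/B)\qquad\text{for }2\le j\le N .$$

*Proof.* (a) By Taylor's formula, $K\subset B_N$, and $\operatorname{trd}(K/K_0)=\sum n_j$. Now compute $\operatorname{trd}(B_N/K_0)$ once through $K$ and once through $B$.

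(b) We first show that $\kappa'_{j+1}\ge\kappa_j$ for $j<N$. Choose a transcendence basis of $B_j/B_{j-1}$ among the entries of $a_j$. Each of the other $\kappa_j$ entries has a minimal polynomial over the field generated by $B_{j-1}$ and this basis. Clearing denominators gives relations $P_i(a_j)=0$, for $1\le i\le\kappa_j$, with coefficients in $B_{j-1}$. Their gradients at $a_j$ are linearly independent, because $P_i$ involves only the $i$-th of the remaining entries and has a nonzero derivative with respect to it.

By assumption, $\delta(B_{j-1})\subset B_j'$. Applying $\delta$ to the relations therefore gives
$$\nabla P_i(a_j)\cdot\delta a_j\in B_j' .$$
Here $\delta a_j$ is the contraction of the symmetric tensor $a_{j+1}$ with $e$. Contraction with $e$ is surjective, since its transpose is multiplication of polynomials by a nonzero linear form. So $a_{j+1}$ satisfies $\kappa_j$ independent affine equations over $B_j'$, and $\kappa_{j+1}'\ge\kappa_j$.

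Computing $\operatorname{trd}(B_N'/B)$ through $B_N$ and through $B'$ gives
$$\sum_{i=0}^N(\kappa_i'-\kappa_i)=\operatorname{trd}(B'/B)-\operatorname{trd}(B_N'/B_N)\le\operatorname{trd}(B'/B).$$
By induction, $\kappa_j\ge\kappa_2'-\sum_{i=2}^j(\kappa_i'-\kappa_i)$, and the claim follows. ∎

*Proof of Theorem 2.* Let $K_0$ be a countable real closed subfield of $\mathbb R$ over which $f,g,U,\phi_*$ are defined. We take any $h$ whose coefficients are algebraically independent over $K_0$. This excludes countably many algebraic hypersurfaces.

*Step 1: a normalised minimiser.* By a mixture we mean a probability measure on $U$ with at most $n+1$ atoms, described by its weights and atoms. Let $S(t,x,p)$ be the set of mixtures $\nu$ that minimise $\phi_*(t,x,\nu)$ subject to $F(t,x,\nu)=p$. By (S1) and (S3), there is a selection $\nu(t,x,p)\in S(t,x,p)$, semialgebraic over $K_0$, wherever this set is nonempty.

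Let $\tilde\mu$ be any relaxed minimiser, with trajectory $x$. A measure carried by the minimisers of the Hamiltonian has the least running costs among all measures with the same velocity. By Lemma 3 and Carathéodory's theorem, $S(t,x(t),\dot x(t))$ is therefore nonempty for almost all $t$, and its elements have the same running costs as $\tilde\mu_t$. Hence
$$\mu_t=\nu(t,x(t),\dot x(t))$$
is a relaxed minimiser with the same trajectory. Its $r$-th moment is integrable by the lower bound on $\phi$. From now on, $\lambda$, $Z$ and $M_t$ refer to $\mu$. We have
$$\nabla_xH(Z,\mu_t)=\Gamma(Z,\dot x)+2\beta h\nabla_xh,\tag{12}$$
where $\Gamma$ is semialgebraic over $K_0$.

The set $M(Z)$ of minimisers of $H(Z,\cdot)$ does not depend on $h$. Both it and the set of velocities
$$Q(Z)=\operatorname{conv}F(t,x,M(Z))$$
form semialgebraic families over $K_0$. Moreover, $\dot x\in Q(Z)$ almost everywhere. We will show that
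$$Q(Z(t))\text{ is a single point for almost all }t.\tag{13}$$

This implies the theorem. Indeed, every atom of $\mu_t$ then has velocity $\dot x$ and running costs $\min H_t-\lambda\cdot\dot x$. Choosing the first atom of positive weight gives an ordinary minimiser. Further, $H_t(\tilde\mu_t)=H_t(\mu_t)$, so $\tilde\mu_t$ is carried by $M_t$. If $g$ is injective, $M_t$ is a single point. Then $\tilde\mu$ is ordinary and Lemma 2 applies.

*Step 2: a relation among second derivatives.* Where $\dim Q(Z)\ge1$, select $w^\pm(Z)\in M(Z)$, semialgebraic over $K_0$, such that
$$\hat v(Z):=F(t,x,w^+)-F(t,x,w^-)\ne0 .$$
The function $\hat q(Z)=\nabla_xH(Z,w^+)-\nabla_xH(Z,w^-)$ does not depend on $h$ either.

For an integer $j\ge3$, let $E_j$ be the set of times at which $\dim Q(Z)\ge1$ and
$$\dot x=\big(1-\tfrac2j\big)p+\tfrac1j\big(F(t,x,w^+)+F(t,x,w^-)\big)\qquad\text{for some }p\in Q(Z).$$
These sets cover all times at which $\dim Q(Z)\ge1$ and $\dot x$ lies in the relative interior of $Q(Z)$.

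On $E_j$, use (S3) to select a mixture $\nu'_t$ on $M_t$ with velocity $p$, and put $\mu_t^\pm=(1-\frac2j)\nu'_t+\frac2j\delta_{w^\pm}$. Elsewhere put $\mu_t^\pm=\mu_t$. This is a splitting with $v=\hat v/j$ and $q=\hat q/j$ on $E_j$. Apply Lemma 5(b) on each of the pieces which (S4) provides for $(\hat v,\hat q)$. For almost all times in $\bigcup_jE_j$, we obtain
$$\mathrm D_2^2h(\hat v,\hat v)=\Lambda(Z)\cdot\nabla_xh,\tag{14}$$
where $\Lambda$ is semialgebraic over $K_0$.

*Step 3: a derivation.* The field $K$ is countable. Hence almost every $s$ has the following properties:

- $s$ is transcendental over $K$;
- Equation (12) holds at $s$, and $\dot x(s)\in Q(Z(s))$;
- Equation (14) holds at $s$ if $s\in\bigcup_jE_j$;
- the conclusions of Lemma 4 hold at $s$, for all $P\in K[t,x,\lambda]$ with $P(Z(s))=0$.

Fix such an $s$ and drop it from the notation. By Lemma 4(b,c) and (12), $P(Z)=0$ implies $\mathrm DP(Z)(1,\dot x,-\Gamma)=0$. Therefore
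$$\delta(P(Z)):=\mathrm DP(Z)\big(1,\dot x,-\Gamma(Z,\dot x)\big)$$
is a well defined derivation $K[Z]\to\mathbb R$ vanishing on $K$. It extends uniquely to the field of all real numbers algebraic over $K(Z)$.

Let $B$ and $B'$ be the fields of real numbers algebraic over $K_0(Z)$ and over $K_0(Z,\dot x)$, respectively. Both are real closed. By (S1), $\delta Z$ has coordinates in $B'$. Differentiating minimal polynomials then gives $\delta(B)\subset B'$. So Lemma 6 applies with $y=(s,x)$ and $e=(1,\dot x)$. Since $Z$ has $2n+1$ coordinates and $s$ is transcendental over $K$, part (a) gives
$$\sum_{j=0}^N\kappa_j\le2n .\tag{15}$$

*Step 4: the count.* Suppose that $m=\dim Q(Z)\ge1$, and put $\ell=\operatorname{trd}(B'/B)$. The set $Q(Z)$ is semialgebraic over $B$, so $\ell\le m$ by (S2). By (S1), the linear space parallel to its affine hull has a basis $v_1=\hat v,v_2,\dots,v_m$ with coordinates in $B$. Lemma 4(a) gives $\nabla_xh\cdot v_i=0$ for all $i$, so $\kappa_1\ge m$.

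We claim that $\kappa_2'>\ell$. If $\ell<m$, this follows from $\kappa_2'\ge\kappa_1$. If $\ell=m$, then by (S2) the point $\dot x$ is not on the relative boundary of $Q(Z)$. Thus (14) holds, and its right hand side lies in $B_1$. Applying $\delta$ to $\nabla_xh\cdot v_i=0$ gives in addition
$$\mathrm D^2h\big(e,(0,v_i)\big)=-\nabla_xh\cdot\delta v_i\in B_1',\qquad i=1,\dots,m,$$
where $\mathrm D^2h$ is the Hessian in $(t,x)$. The vectors $e,(0,v_1),\dots,(0,v_m)$ are linearly independent. Together with (14), we thus have $m+1$ independent affine equations for $a_2$ over $B_1'$. Hence $\kappa_2'\ge m+1$, which proves the claim.

Lemma 6(b) now gives $\kappa_j\ge1$ for $2\le j\le N$, and also $\kappa_1\ge1$. As $N\ge2n+1$, this contradicts (15). Hence (13) holds. ∎

*Proof of Theorem 3.* Let $K_0$ be a countable real closed subfield of $\mathbb R$ over which $f,g,U$ are defined, and let the coefficients of $h$ be algebraically independent over $K_0$. Let $\mu$ be any relaxed minimiser. Relation (11) was derived without any assumption on flat directions, so it holds here.

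A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, at almost every time, $P(x)=0$ implies $\mathrm DP(x)\dot x=0$ for all polynomials $P$ over $K$. Fix such a time $s$ at which (11) and the state equation also hold. As above, we obtain a derivation $\delta$ which vanishes on $K$ and satisfies $\delta x=\dot x$. Let $B$ and $B'$ be the fields of real numbers algebraic over $K_0(x)$ and $K_0(x,\dot x)$, and take $y=x$ in Lemma 6.

The space $V=\operatorname{ran}(g\Sigma_s)$ is spanned by the vectors $g(w-w_0)$, where $w_0$ is a fixed atom of $\mu_s$ and $w$ runs through the others. It therefore has a basis $v_1,\dots,v_m$ over $K_0$. Suppose that $m\ge1$. By (11), $\kappa_1\ge m$ and $\kappa_2\ge1$. Since $\dot x\in f(x)+gw_0+V$, we also have $\operatorname{trd}(B'/B)\le m$.

If $\dot x\in V$, then $f(x)+gw_0+\sum\alpha_iv_i=0$ for some $\alpha\in\mathbb R^m$. This equation has finitely many solutions, so $x$ is algebraic over $K_0(\alpha)$ by (S1). Lemma 6(a) gives $\kappa_1+\kappa_2\le m$, a contradiction.

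If $\dot x\notin V$, apply $\delta$ to $\nabla h\cdot v_i=0$. The resulting equations $\mathrm D^2h(\dot x,v_i)=0$ and the equation $\mathrm D^2h(v_1,v_1)=0$ are independent, so $\kappa_2'\ge m+1$. Lemma 6 with $e=\dot x$ gives $N\le\sum\kappa_j\le n$, again a contradiction.

Hence $\Sigma_s=0$ for almost all $s$, and Lemma 2 applies. ∎

## 6. Examples from geophysical fluid dynamics

Following [4, Sec. 6], consider the state equation
$$\dot x=f_1(t,x)+f_2(x)+u,$$
where $f_1$ is $C^2$ with at most linear growth, and $f_2$ is quadratic with $x\cdot f_2(x)=0$. This class contains the Lorenz'63 and Lorenz'96 systems and Galerkin truncations of the Navier–Stokes equations.

Let $U\subset\mathbb R^n$ be nonempty and closed. Let $L:U\to\mathbb R$ be lower semicontinuous with $L(u)\ge C_\phi|u|^2-C$ for some $C_\phi>0$. We use the least squares costs $\psi=-h$ and $\phi=\frac12h^2+L(u)$, with a scalar function $h$.

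**Corollary 1.** *If $\eta$ is noisy, Problem VAR is well posed (with $r=2$) in each of the following cases.*

*(a) $h(x)=\frac12|x|^2$.*

*(b) $h(x)=a\cdot x$ with $a\ne0$, and $U$ and $L$ are invariant under orthogonal transformations.*

*(c) The model is Lorenz'63, $U$ is finite, and $h$ is a polynomial of degree at most four outside a set of measure zero.*

*Proof.* Only item (c) of Hypothesis 1 needs checking. Since $x\cdot f_2(x)=0$, Grönwall's lemma gives $\|x\|_\infty\le C(1+\|u\|_2)$. This suffices if $U$ is finite.

In cases (a) and (b), the function $t\mapsto h(x(t))$ satisfies $\|\dot h\|_1\le C(1+\|u\|_2^2)$. In case (a), this is because $\dot h=x\cdot(f_1+u)$. Choose a smooth path $\eta_\epsilon$ with the same endpoints as $\eta$ and $\|\eta-\eta_\epsilon\|_\infty\le\epsilon$. Then
$$\int_Ih\,d\eta=\int_Ih\,\dot\eta_\epsilon\,dt-\int_I\dot h\,(\eta-\eta_\epsilon)\,dt\le\tfrac12\|h\|_2^2+\tfrac12\|\dot\eta_\epsilon\|_2^2+\epsilon C(1+\|u\|_2^2).$$
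For $\epsilon C<C_\phi$, this gives the required coercivity with $\phi_0=\frac12h^2-C$.

Case (a) now follows from Theorem 1(a).

In case (b), if $\lambda(t)\ne0$, then every minimiser of $L(w)+\lambda(t)\cdot w$ is a multiple of $\lambda(t)$. By Lemma 4(a), we therefore have $a\cdot\lambda(t)=0$ for almost all $t$ at which $M_t$ has more than one point. By Lemma 4(b) with $P=a\cdot\lambda$, the set $\{t:a\cdot\lambda(t)=0\}$ has measure zero. Hence every relaxed minimiser is ordinary, and Lemma 2 applies.

In case (c), the first and third components of $f(x)+w=0$ express $x_2$ and $x_3$ as polynomials in $x_1$. The second component is then a cubic equation for $x_1$ with nonzero leading coefficient. Hence Theorem 3 applies. ∎

Case (b) includes the example of [4], namely Lorenz'63 with only the first coordinate observed. The quadratic penalty used there can now be replaced, for instance, by $\frac12|u|^2+\mathbf 1_{\{u\ne0\}}$, or by the negative log-density of a finite mixture of centred isotropic Gaussians.
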